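# How Many Manipulators Can One Moderator Withstand? Bayes-Optimal Abuse Detection with a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Websites use viewer ratings to find abusive content, and the authors of that content can open as many rating accounts as they like. Ghosh, Kale and McAfee showed that one known rater who is right more than half the time is enough to aggregate ratings of unknown accuracy, provided that only a small fraction of the raters manipulate. They asked how many more manipulators can be tolerated, and at what cost.

We show that any number can be tolerated, at no cost in the limiting error rate, if ratings stay sealed until an item is decided. The manipulators may collude, adapt to the entire past, and know the true quality of every item. Our online algorithm runs in polynomial time and knows only the identity of the one trusted rater. It matches, up to a vanishing term, the error rate of an oracle that is told who is honest and how accurate each honest rater is. The number of manipulators enters this term only through a logarithm, and the term is minimax optimal, up to the argument of that logarithm, when items receive boundedly many honest ratings on average. We also show why the ratings should be sealed. If manipulators see the honest ratings, matching the oracle is as hard as learning parity with noise, although a factor of $1+\epsilon$ remains achievable. If they see the trusted rating, it is impossible.

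## 1 Introduction

A site with more content than its staff can read must ask its viewers which contributions are abusive. Some viewers are careful and some are careless. Others are accounts run by the spammers themselves. These can outnumber everyone else, behave well until they are trusted, and then change their votes together.

Ghosh, Kale and McAfee [13] modeled this problem by giving each rater an unknown probability of rating correctly. They showed that the system needs very little prior knowledge: the name of one rater who does better than chance. They also analyzed manipulation. With $h$ honest raters of average competence $\bar\kappa\le 1$, a coalition of $b$ manipulators adds $6b/(\bar\kappa h)$ to their bound on the error rate. This term does not shrink as more items are observed, and it makes the bound vacuous well before the manipulators form a majority. They left open how to tolerate more manipulators, and what must be given up in return.

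There is a natural limit to what one can hope for. An oracle that knew the honest raters and their accuracies would discard everyone else and take the optimal weighted majority [23]. Call its error rate $e^*$. No algorithm can guarantee less, since the manipulators may simply stay silent. How close to $e^*$ can an efficient algorithm come when almost every rater may be hostile and no true label is ever revealed?

**Our Contributions.** We show that $e^*$ itself is attainable. Suppose that there are $n$ raters, of whom $h$ are honest, and that an item receives at most $k\ge1$ honest ratings on average. The trusted rater, whom we call the *moderator*, rates a random $p_1$ fraction of the items and is correct with probability $1/2+\gamma$. Our algorithm is told none of $h,k,p_1,\gamma$. On $T$ items, its expected number of mistakes is at most

$$e^*T+O\left(\sqrt{\frac{k\,h\,T\log(nT)}{p_1\gamma^2}}\right).\tag{1}$$

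The coefficient of $e^*T$ is exactly one, and there is no condition on the honest accuracies or on the honest fraction $h/n$. To bring the error rate within $\epsilon$ of the oracle's, the moderator needs to rate only $O(kh\log(nT)/(\gamma\epsilon)^2)$ items. We prove a lower bound that matches (1) for bounded $k$, with $\log(n/h)$ in place of $\log(nT)$. The algorithm extends to arbitrary confusion matrices and to finer grades of quality, another direction raised in [13].

Our manipulators know everything except the other raters' random errors on the current item. We show that this exception is what matters.

| On the current item, manipulators see | What is possible |
|---|---|
| its true quality | Error rate $e^*+\epsilon$, at a cost polynomial in $n$ and $1/\epsilon$ (Theorem 3.1). |
| also all honest ratings | The same guarantee would solve learning parity with noise (Theorem 5.1). Any fixed factor $1+\epsilon$ is achievable if accuracies are bounded away from 0 and 1 (Theorem 5.2). |
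| also the moderator's rating | Error rate $1/4-\gamma^2$ can be forced even when $e^*=0$ (Proposition 5.1). |

**Organization.** The model is in §2. In §3 we give the algorithm and prove (1), and in §4 we prove the lower bound. Better-informed manipulators are the subject of §5, and §6 lists open questions. Two technical lemmas are proved in the appendices.

**Related Work.** The model of [13] is the one-coin case of the model of Dawid and Skene [9]. Without manipulators it is well understood: see [16] for task allocation, [12] for the optimal error exponent, and [5] for minimax estimation of the accuracies. Kleindessner and Awasthi [18] and Ma and Olshevsky [20] estimate the accuracies in the presence of arbitrary adversaries, and both need the adversaries to be a minority.

The closest work on dishonest majorities is that of Steinhardt, Valiant and Charikar [26], who also use a few noisy trusted ratings hidden from the adversary. Related results with exact verification appear in [1, 21, 28]. These papers reach a target accuracy by collecting enough ratings, or by assuming that the honest raters are very accurate. We take the crowd as given and ask for the smallest error its ratings permit. To our knowledge, no earlier efficient algorithm attains this error against a dishonest majority, even with a perfect moderator.

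The influence limiter of Resnick and Sami [24] processes raters in sequence and bounds the damage from fake accounts by giving each a tiny initial reputation. We borrow this idea; see also [27]. Their guarantee concerns the quadratic score of a forecast. Babichenko and Garber [2] learn Bayesian aggregation of honest experts under the logarithmic score, and Kearns, Roth and Ryu [17] study chains of learners under squared error. Matching the oracle in such scores does not match its error rate. For example, a forecaster who is certain and right on 70% of the items, and ignorant on the rest, beats a 90%-accurate rater in both scores but makes half again as many mistakes.

Exponential weights over all weighted majorities would approach $e^*$, in exponential time. Competing efficiently with the best halfspace on arbitrary data is believed to be hard [8]. Algorithms for Massart noise [10] do not apply, because conditioning on the manipulators' ratings can make the oracle's rule arbitrarily unreliable.

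Technically, we run a dynamic program with a small no-regret learner in each entry, in the spirit of policy search by dynamic programming [3] and counterfactual regret minimization [29]. Each layer serves all misclassification costs at once, as in omniprediction [14]. The learners use the Prod update [7], arranged as in [11, 25] to have almost no regret against one distinguished option. What is new is that this program can be indexed and trained using only the moderator's uncalibrated ratings, and that its local guarantees add up to Bayes optimality for a hidden subset of the raters. In §5 we use polynomial regression and its connection to noisy parity, both from [15], and the unbiased losses of [22].

## 2 Model

There are agents $i=1,\dots,n$ and items $t=1,\dots,T$, with $T\ge2$. Item $t$ has quality $q_t\in\{-1,1\}$. Agent $i$ gives it a rating $u_{ti}\in\{-1,0,1\}$, where $0$ means no rating.

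Agent 1 is the moderator. An unknown set $H\subseteq\{2,\dots,n\}$ of $h\ge1$ agents is *honest*. The moderator and the honest agents behave as in [13]: with fresh randomness for each rating,

$$u_{ti}=\begin{cases}q_t&\text{w.p. }p_i\psi_i,\\-q_t&\text{w.p. }p_i(1-\psi_i),\\0&\text{w.p. }1-p_i.\end{cases}$$

The numbers $p_i,\psi_i\in[0,1]$ are unknown. We assume only that $p_1>0$ and $\gamma=\psi_1-1/2>0$. All other agents are *manipulators*, controlled by one computationally unbounded adversary. The adversary knows $H$, all the parameters, the algorithm, and everything that happened on earlier items.

Item $t$ proceeds as follows.

1. The adversary chooses $q_t$.
2. Agents $2,\dots,n$ rate the item. The adversary chooses the rating of each manipulator $i$, and may base it on $u_{t2},\dots,u_{t,i-1}$.
3. The system sees these ratings and outputs a decision $q'_t\in\{-1,1\}$.
4. The moderator's rating $u_{t1}$ is drawn and made public.

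Step 2 covers sealed ratings, where manipulators see no honest rating of the current item. It also covers public rating in a fixed order. The system never learns $q_t$. A *mistake* is an item with $q'_t\ne q_t$.

**Definition 2.1 (Oracle error).** *Let $w_i=\frac12\ln\frac{\psi_i}{1-\psi_i}$. The oracle error $e^*=e^*(H)$ is the probability that $\mathrm{sgn}(\sum_{i\in H}w_iu_{ti})\neq q_t$, with ties broken by a fair coin and a rating of infinite weight deciding the vote.*

This probability is the same for both values of $q_t$. When $q_t$ is uniform, no function of the honest ratings has smaller error [23].

**Notation.** We write $P_i(x|y)$ for the probability that the moderator or an honest agent $i$ gives rating $x$ to an item of quality $y$. We set

$$k=\max\Big\{1,\sum_{i\in H}p_i\Big\},\qquad g=2\gamma p_1,$$

so that $\mathbb E[u_{t1}\mid q_t]=gq_t$. The utility of decision $a$ on an item of quality $y$ is $U(a,y)=ay$. Functions of a decision are extended linearly to distributions over decisions. A *belief* $\beta$ is a probability distribution over qualities.

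## 3 Estimating $q$

The oracle can be implemented as a relay. It starts with the uniform belief and visits agents $n,n-1,\dots,2$. It skips manipulators, applies Bayes' rule at honest agents, and decides at the end. When it reaches agent $i$ with belief $\beta$, its remaining task is to use the ratings of agents $2,\dots,i$ to maximize the weighted utility $\beta(q)U(a,q)$.

We learn this relay one step at a time. For each agent, belief and rating, a separate learner chooses which belief to pass on. There are two obstacles. The weighted utility depends on $q$, which is never observed. Also, if every agent's learners had regret $\sqrt T$, the total would grow linearly with the number of manipulators.

For the first obstacle, we replace beliefs about $q$ by forecasts of the moderator's rating. Let $\mathcal S=\{j/T:j=-T,\dots,T\}$ be the set of *states*. In state $s$, the *score* of decision $a$ against the moderator's rating $u$ is

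$$G_s(a,u)=\tfrac12\,a\,(u+s)\in[-1,1].$$

Let $\bar G_s(a,y)=\sum_uP_1(u|y)G_s(a,u)$ be its mean on an item of quality $y$.

**Lemma 3.1.** *Let $v=p_1$. For every belief $\beta$ there is a state $s(\beta)$ such that, for all $a$ and $y$,*

$$\big|\bar G_{s(\beta)}(a,y)-g\,\beta(y)\,U(a,y)\big|\le\frac1T,\qquad \sum_uP_1(u|y)\max_aG_{s(\beta)}(a,u)^2\le v.\tag{2}$$

*The uniform belief has state $0$.*

*Proof.* Let $r=g(\beta(1)-\beta(-1))$. For both values of $y$ we have $\frac12a(gy+r)=g\beta(y)ay$. Let $s=s(\beta)$ be $r$ rounded toward zero to a multiple of $1/T$. This gives the first inequality. For the second, $G_s^2\le(u^2+s^2)/2$, where $u^2$ has mean $p_1$ and $|s|\le g\le p_1$. □

The map $s(\cdot)$ depends on the unknown $g$, but only the analysis uses it.

For the second obstacle, we use learners that have almost no regret against a default option, which will be "skip this agent". A *cell* has a finite set $O$ of options, a default $o_0\in O$, and an endowment $\omega\in(0,1]$. Each time it is used, it proposes a distribution $\pi$ on $O$ and then sees gains $c:O\to[-1,1]$. Its regret $R(o)$ is the sum over its uses of $c(o)-\sum_{o'}\pi(o')c(o')$. The following lemma is proved in Appendix A.

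**Lemma 3.2.** *Let $J=\lceil\log_2T\rceil$ and $L\ge\ln(3T|O|J/\omega)$. There is a deterministic cell, taking $O(|O|J)$ operations per use, such that for every sequence of at most $T$ gain vectors,*

$$R(o_0)\le\omega\qquad\text{and}\qquad R(o)\le6\sqrt{LQ}+8L\quad\text{for all }o\in O,$$

*where $Q$ is the sum over its uses of $\max_oc(o)^2$.*

We can now state the algorithm.

**Algorithm Relay.**

For each state $s$, keep a cell $(1,s)$ whose options are the decisions, with an arbitrary default and endowment $1$. For each agent $i\ge2$, state $s$ and rating $x\ne0$, keep a cell $(i,s,x)$ whose options are the states, with default $s$ and endowment $1/i^2$. On item $t$:

1. For each $s$, let $F_{t,1}(s)$ be the distribution over decisions proposed by cell $(1,s)$.
2. For $i=2,\dots,n$ and each $s$: if $u_{ti}=0$, set $F_{t,i}(s)=F_{t,i-1}(s)$. Otherwise let $\pi$ be the proposal of cell $(i,s,u_{ti})$, and set
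$$F_{t,i}(s)=\sum_{s'}\pi(s')F_{t,i-1}(s').$$
3. Output a decision $q'_t$ drawn from $F_{t,n}(0)$.
4. Observe $u_{t1}$, which may be $0$. Give each cell $(1,s)$ the gains $a\mapsto G_s(a,u_{t1})$. Give each cell $(i,s,u_{ti})$ with $u_{ti}\ne0$ the gains $s'\mapsto G_s(F_{t,i-1}(s'),u_{t1})$.

Thus $F_{t,i}(s)$ is the randomized decision that the relay would make if it were started at agent $i$ in state $s$. Every state is trained on every item, whether or not the relay would have reached it.

### 3.1 Analysis

We prove by induction on $i$ that the first $i$ layers compete with the honest agents among the first $i$, for every belief at once. A manipulator's layer costs only its endowments. An honest agent's layer costs its regret against the Bayes update. Theorem 3.1 is the case of the last layer and the uniform belief.

Fix the adversary. The expected total score of layer $i$ in state $s$ is

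$$V_i(s)=\sum_t\mathbb E\big[G_s(F_{t,i}(s),u_{t1})\big]=\sum_t\mathbb E\big[\bar G_s(F_{t,i}(s),q_t)\big].$$

Let $N_y$ be the expected number of items of quality $y$, and let $H_i=H\cap\{2,\dots,i\}$. Define

$$\mathrm{OPT}_i(\beta)=\max_f\sum_yN_y\,\beta(y)\sum_{\mathbf x}\Big(\prod_{j\in H_i}P_j(x_j|y)\Big)U(f(\mathbf x),y),$$

where $\mathbf x$ ranges over the rating vectors of $H_i$ and $f$ over all maps from such vectors to decisions.

Let $m=2$ be the number of nonzero rating values, and let $L=\ln(3Tn^2|\mathcal S|J)=O(\log(nT))$. This value of $L$ is valid for every cell. Put

$$d_i=\begin{cases}6\sqrt{LvT}+8L+1&\text{if }i=1,\\[2pt] 6\sqrt{mLp_ivT}+8mL+2&\text{if }i\in H,\\[2pt] m/i^2&\text{if }i\text{ is a manipulator.}\end{cases}$$

**Lemma 3.3.** *For every $i$ and every belief $\beta$,*

$$V_i(s(\beta))\ge g\,\mathrm{OPT}_i(\beta)-\sum_{j\le i}d_j.$$

*Proof.* We use induction on $i$. Write $s=s(\beta)$. By linearity, whenever a cell of layer $i$ and state $s$ is used on item $t$, its proposal earns exactly $G_s(F_{t,i}(s),u_{t1})$.

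**Case 1: $i=1$.** By (2), cell $(1,s)$ has $\mathbb EQ\le vT$. Lemma 3.2, Jensen's inequality and (2) give, for every decision $a$,

$$V_1(s)\ge\sum_yN_y\bar G_s(a,y)-6\sqrt{LvT}-8L\ge g\sum_yN_y\beta(y)U(a,y)-d_1.$$

Since $H_1$ is empty, maximizing over $a$ proves the claim.

**Case 2: $i$ is a manipulator.** Each of the $m$ cells $(i,s,x)$ has regret at most $1/i^2$ against its default, whatever the ratings are. The default earns $G_s(F_{t,i-1}(s),u_{t1})$. On items that $i$ does not rate, $F_{t,i}=F_{t,i-1}$. Hence $V_i(s)\ge V_{i-1}(s)-m/i^2$. Also $\mathrm{OPT}_i=\mathrm{OPT}_{i-1}$, so the claim follows.

**Case 3: $i$ is honest.** For each rating $x$, define

$$\lambda_x=\sum_y\beta(y)P_i(x|y),\qquad\beta_x(y)=\frac{\beta(y)P_i(x|y)}{\lambda_x},\qquad s_x=s(\beta_x),$$

taking $\beta_x=\beta$ if $\lambda_x=0$. Then $\sum_x\lambda_x=1$, $\lambda_0=1-p_i$ and $s_0=s$. The rule $f$ in $\mathrm{OPT}_i$ can be chosen separately for each value of agent $i$'s rating, so

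$$\mathrm{OPT}_i(\beta)=\sum_x\lambda_x\,\mathrm{OPT}_{i-1}(\beta_x).\tag{3}$$

Condition on everything that precedes agent $i$'s rating of item $t$. This fixes $q_t$ and the whole table $F_{t,i-1}$. Under this conditioning, $u_{ti}$ and $u_{t1}$ are independent, with laws $P_i(\cdot|q_t)$ and $P_1(\cdot|q_t)$. This is the only place where we use the restriction on what manipulators see of the honest ratings.

By this independence and (2), the quantities $Q$ of the $m$ cells $(i,s,x)$ have total expectation at most $p_ivT$. Compare cell $(i,s,x)$ with the fixed option $s_x$. Lemma 3.2, the Cauchy–Schwarz inequality and the same independence give

$$\begin{aligned}V_i(s)&\ge\sum_t\sum_x\mathbb E\big[\mathbf 1\{u_{ti}=x\}\,G_s(F_{t,i-1}(s_x),u_{t1})\big]-(d_i-2)\\&=\sum_t\sum_x\mathbb E\big[P_i(x|q_t)\,\bar G_s(F_{t,i-1}(s_x),q_t)\big]-(d_i-2).\end{aligned}\tag{4}$$

The sums include $x=0$, for which there is no regret.

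Next we convert scores in state $s$ into scores in state $s_x$. For any randomized decision $F$ and any $y$, two applications of (2) give

$$\begin{aligned}P_i(x|y)\bar G_s(F,y)&\ge g\lambda_x\beta_x(y)U(F,y)-\frac{P_i(x|y)}T\\&\ge\lambda_x\bar G_{s_x}(F,y)-\frac{P_i(x|y)+\lambda_x}T.\end{aligned}$$

Summed over $x$ and $t$, the error terms total $2$. Substituting in (4),

$$V_i(s)\ge\sum_x\lambda_xV_{i-1}(s_x)-d_i.$$

Apply the induction hypothesis to each $\beta_x$. The claim follows from (3) and $\sum_x\lambda_x=1$. □

This yields our main result.

**Theorem 3.1.** *For every honest set, every choice of the parameters and every adversary, the expected number of mistakes of Algorithm Relay is at most*

$$e^*T+C\sqrt{\frac{k\,h\,T\log(nT)}{p_1\gamma^2}},$$

*where $C$ is an absolute constant.*

*Proof.* Let $\mathrm{Err}$ be the expected number of mistakes, and let $\beta$ be uniform, so that $s(\beta)=0$. Since $\bar G_0(a,y)=gay/2$, we have $V_n(0)=\frac g2(T-2\,\mathrm{Err})$. The oracle's rule is an average of deterministic rules, so $\mathrm{OPT}_n(\beta)\ge\frac12(1-2e^*)T$. Lemma 3.3 therefore gives

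$$\mathrm{Err}\le e^*T+\frac1g\sum_id_i.$$

The manipulators together contribute at most $2$ to the sum. Also $\sum_{i\in H}\sqrt{p_i}\le\sqrt{kh}$. Hence

$$\frac1g\sum_id_i=O\left(\sqrt{\frac{khTL}{p_1\gamma^2}}+\frac{hL}{p_1\gamma}\right).$$

If $hL\le kp_1T$, the second term is at most the first. Otherwise the first term exceeds $T$, and the theorem is trivial. □

The theorem holds for every subset of $H$ as well, since honest behavior is one of the strategies open to a manipulator. This removes most of the dependence on the size of a competent crowd. Following [13], let $\kappa_i=(2\psi_i-1)^2$ be the competence of agent $i$. Let $\bar\kappa=\sum_Hp_i\kappa_i/\sum_Hp_i$ be the average competence of an honest rating.

**Corollary 3.1.** *In Theorem 3.1, $k$ may be replaced by $(\log T)/\bar\kappa$. If every honest agent rates every item, the expected number of mistakes is at most*

$$e^*T+O\left(\frac{\log T}{\bar\kappa}\sqrt{\frac{T\log(nT)}{p_1\gamma^2}}\right).$$

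*Proof.* Sort $H$ by decreasing $\kappa_i$. Let $H'$ be the shortest prefix with $\sum_{H'}p_i\kappa_i\ge2\ln T$, or all of $H$ if there is none. The weighted average competence of $H'$ is at least $\bar\kappa$, so $\sum_{H'}p_i\le(2\ln T+1)/\bar\kappa$. If $H'\ne H$, then

$$e^*(H')\le\prod_{i\in H'}\sum_x\sqrt{P_i(x|1)P_i(x|-1)}=\prod_{i\in H'}\big(1-p_i+p_i\sqrt{1-\kappa_i}\big)\le e^{-\frac12\sum_{H'}p_i\kappa_i}\le\frac1T.$$

Apply Theorem 3.1 to $H'$. When all honest $p_i$ equal $1$, we also have $|H'|=\sum_{H'}p_i$. □

### 3.2 General Raters and Finer Qualities

The proof of Lemma 3.3 uses only (2) and the fact that scores lie in $[-1,1]$. It does not need qualities to be binary or errors to be symmetric.

Let the qualities, decisions and ratings range over any fixed finite sets, with $K$ qualities. Let each honest agent have an arbitrary unknown confusion matrix $P_i(x|y)$ with $P_i(0|y)=1-p_i$. The site chooses a score $G_*(a,u)\in[-1,1]$, and its utility is $U(a,y)=\sum_uP_1(u|y)G_*(a,u)$. For example, suppose that the moderator's ratings are right with probability above $1/K$ and otherwise uniformly wrong. Then $G_*(a,u)=\mathbf 1\{a=u\}$ makes $U$ an increasing affine function of accuracy.

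We assume that the distributions $P_1(\cdot|y)$ are linearly independent. Then there is a number $\Gamma\ge1$, unknown to the system, such that every function from qualities to $[-1,1]$ has the form $y\mapsto\sum_uP_1(u|y)\xi(u)$ with $|\xi|\le\Gamma$.

**Theorem 3.2.** *In this setting there is an algorithm, running in time polynomial in $n$ and $T$, whose expected total utility is at least*

$$\max_f\ \mathbb E\sum_tU\big(f((u_{ti})_{i\in H}),q_t\big)-O\Big(\Gamma\sqrt{khT\log(nT)}\Big).$$

*The maximum is over all functions of the honest ratings. The constant and the degree of the polynomial depend only on the sizes of the three finite sets.*

*Proof.* Let the states be all tables $G(a,u)$ with entries in $\{j/T:|j|\le T\}$, each serving as its own score. There are polynomially many. Given $\beta$, represent $y\mapsto\beta(y)U(a,y)$ by a function $\xi_a$ as above. Let $s(\beta)$ be the table $\xi_a(u)/\Gamma$, rounded to the grid. Then (2) holds with $g=1/\Gamma$ and $v=1$, and hence so does Lemma 3.3.

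The state $s_*$ of the uniform belief $\beta_*$ is now unknown. We therefore add one more cell, with endowment $1$, to choose the starting state. Its gains are $s\mapsto G_*(F_{t,n}(s),u_{t1})$. By Lemma 3.2, the algorithm's expected utility falls short by at most $6\sqrt{LT}+8L$ of

$$\sum_t\mathbb E\,U(F_{t,n}(s_*),q_t)\ \ge\ K\Gamma\,(V_n(s_*)-1)\ \ge\ K\,\mathrm{OPT}_n(\beta_*)-K\Gamma\Big(1+\sum_id_i\Big).$$

The two inequalities are (2) and Lemma 3.3. The quantity $K\,\mathrm{OPT}_n(\beta_*)$ is the maximum in the statement. The sum is bounded as in Theorem 3.1. □

### 3.3 Running Time

Algorithm Relay does no work for an agent who does not rate the item. Each rating activates $2T+1$ cells with $2T+1$ options each. An item with $r$ ratings therefore takes $O((r+1)T^2\log T)$ arithmetic operations.

The algorithm need not know $n$, because a new account can be given the next free index. The analysis uses $L$ only for the cells of layer 1 and of honest agents. So $n$ in Theorem 3.1 may be replaced by the largest honest index.

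## 4 A Lower Bound

We now show that the second term in Theorem 3.1 is necessary. The bound holds for algorithms with unlimited computation, and the manipulators only need to rate at random.

**Theorem 4.1.** *Let $M=\lfloor(n-1)/h\rfloor\ge1024$ and $T\ge h\ln M/(60p_1^2\gamma^4)$. For every algorithm there is an instance with $h$ honest agents and $k=1$ on which the expected number of mistakes is at least*

$$e^*T+\frac1{120}\sqrt{\frac{hT\ln M}{p_1\gamma^2}}.$$

*Proof.* Define $\theta>0$ by $\theta^2=h\ln M/(60Tp_1\gamma^2)$. The assumption on $T$ says that $\theta^2\le p_1\gamma^2$.

Form $h$ blocks of $M$ agents, and let any leftover agents stay silent. Each agent in a block rates with probability $1/h$. In block $j$, one uniformly chosen agent $\sigma_j$ is honest, with accuracy $(1+\theta)/2$. The others flip fair coins. The $\sigma_j$ are independent, and the qualities are independent and uniform. The oracle could follow the first honest rating it finds, so

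$$1-2e^*\ge\theta\big(1-(1-1/h)^h\big)\ge0.63\,\theta.\tag{5}$$

We first bound what can be learned about $\sigma$. Let $\mathbb E_0$ refer to the law in which everyone, including the moderator, flips fair coins at their usual rating frequency. Relative to this law, the ratings of one item have density

$$f_\sigma=\mathbb E_q\Big[(1+2\gamma qu_1)\prod_j(1+\theta qu_{\sigma_j})\Big].$$

With $q,q'$ independent uniform signs,

$$\begin{aligned}\mathbb E_0f_\sigma^2&=\mathbb E_{q,q'}\big[(1+4p_1\gamma^2qq')(1+\theta^2qq'/h)^h\big]\\&\le\cosh\theta^2+4p_1\gamma^2\sinh\theta^2\le1+6p_1\gamma^2\theta^2.\end{aligned}$$

The relative entropy of one item's ratings from the coin-flipping law is at most $\ln\mathbb E_0f_\sigma^2$. So the mutual information between $\sigma$ and the history before any item is at most $6Tp_1\gamma^2\theta^2=0.1\,h\ln M$.

Draw $\sigma'$ independently from the posterior given that history, and let $N$ count the blocks with $\sigma'_j=\sigma_j$. Since the $\sigma_j$ are independent, their mutual informations with the history sum to at most that of $\sigma$. Fano's inequality, applied to each block, gives

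$$\mathbb E[N/h]\le0.1+\frac{\ln2}{\ln M}\le0.2.$$

Now consider the decision on the current item. Let

$$D_\sigma=\tfrac12\Big(\prod_j(1+\theta u_{\sigma_j})-\prod_j(1-\theta u_{\sigma_j})\Big),$$

and let $\bar D$ be its average over the posterior. Given the history, every decision has $\mathbb E[q_tq'_t]\le\mathbb E_0|\bar D|\le(\mathbb E_0\bar D^2)^{1/2}$. Moreover,

$$\mathbb E_0[D_\sigma D_{\sigma'}]=\sum_{l\text{ odd}}\binom Nl\Big(\frac{\theta^2}h\Big)^l\le\sinh\frac{N\theta^2}h\le1.2\,\theta^2\,\frac Nh.$$

Averaging over the history and using Jensen's inequality, $\mathbb E[q_tq'_t]\le\theta\sqrt{0.24}\le0.49\,\theta$. By (5), the error probability on each item exceeds $e^*$ by at least $0.07\,\theta$. Summing over items gives the bound on average over $\sigma$, and hence for some $\sigma$. □

For bounded $k$, Theorems 3.1 and 4.1 differ only in the argument of the logarithm. In the range of Theorem 4.1, they agree up to a constant factor once $n\ge\max\{h^2,T\}$.

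## 5 Better-Informed Manipulators

We now let the manipulators see more of the current item. Call them *eavesdropping* if they choose their ratings after seeing all of its honest ratings, with the moderator's rating still hidden. We show that the obstacle they create is computational, and that it costs an arbitrarily small constant factor. We then let them see the moderator's rating.

**Eavesdropping makes exact optimality hard.** In the problem of learning parity with noise (LPN), one receives independent samples $(a,b)$ with $a$ uniform in $\{-1,1\}^h$. In the *planted* case, there is a hidden set $\sigma$ such that $b=\prod_{j\in\sigma}a_j$, flipped independently with probability $1/4$. In the *null* case, $b$ is an independent fair sign. The task is to tell the two cases apart. It is widely conjectured that no polynomial-time algorithm does so; see [4].

**Theorem 5.1.** *Suppose that for some $T=\mathrm{poly}(n)$, a polynomial-time algorithm has expected error rate at most $e^*+1/(8n^2)$ against all eavesdropping adversaries. Then LPN can be solved in polynomial time. This holds even if $p_1=\psi_1=1$ and there are only $h$ manipulators.*

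*Proof.* By adding a dummy coordinate, we may assume that $h$ is odd. Let $\theta=1/(4h)$. Densities and expectations over $z\in\{-1,1\}^h$ refer to the uniform distribution.

Let $\chi(z)=\pm\prod_jz_j$, with the sign chosen so that $\mu=\mathbb E[\mathrm{Maj}(z)\chi(z)]$ is positive. The top Fourier coefficient of majority is known exactly:

$$\mu=2^{-(h-1)}\binom{h-1}{(h-1)/2}\ge\frac1h.$$

Define

$$P(z)=\prod_j(1+\theta z_j),\qquad P'(z)=2P(z)-1-\theta\chi(z).$$

Since $3/4\le P\le e^{1/4}$, we have $0\le P'\le2$. Also $P'$ has mean $1$. So $P'$ is a density, and it can be sampled by rejection.

There are $n=2h+1$ agents: a perfect moderator, and a pair $(j,0),(j,1)$ for each $j\le h$. For each item, draw a uniform quality $q$ and toss a fair coin.

- On heads, draw $z$ from $P'$. Both agents of pair $j$ rate $qz_j$.
- On tails, take a fresh LPN sample $(a,b)$, and multiply $b$ by an independent sign of mean $2\theta$ to get $b'$. Draw $z$ uniformly subject to $\chi(z)=b'$. Agent $(j,0)$ rates $qz_j$, and agent $(j,1)$ rates $qz_ja_j$.

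In the planted case, let $H$ contain $(j,1)$ for $j\in\sigma$ and $(j,0)$ for $j\notin\sigma$. The ratings of $H$, multiplied by $q$, have density $P'$ on heads and $1+\theta\chi$ on tails. The average of these is $P$. So the agents of $H$ are honest, each with accuracy $(1+\theta)/2$. An eavesdropping adversary can produce the other ratings by sampling from their conditional law. The algorithm's expected error rate is therefore at most $e^*+1/(32h^2)$.

Here $1-2e^*=\mathbb E[\mathrm{Maj}\cdot D]$, where $D(z)=(P(z)-P(-z))/2$. If $\sum_jz_j=d\ge1$, then

$$2D(z)=(1-\theta^2)^{(h-d)/2}\big((1+\theta)^d-(1-\theta)^d\big)\ge\theta.$$

As $D$ and $\chi$ are odd, it follows that $|2D-\theta\chi|=\mathrm{Maj}\cdot(2D-\theta\chi)$ everywhere.

In the null case, items are independent, and on tails the $2h$ ratings are uniform and independent of $q$. The odd part of $P'$ is $2D-\theta\chi$. Even if the algorithm is shown the coin,

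$$\mathbb E[q_tq'_t]\le\tfrac12\,\mathbb E|2D-\theta\chi|=1-2e^*-\tfrac12\theta\mu.$$

Its expected error rate is therefore at least $e^*+1/(16h^2)$.

We generate the qualities ourselves, so we can count the algorithm's mistakes. The number $e^*$ is a binomial tail, which we can compute. Averaging the error rate over $O(h^4)$ independent runs distinguishes the two cases. □

**Eavesdropping costs only a factor $1+\epsilon$.** We replace the count of mistakes by the convex loss

$$\ell(z)=\max\{1,|z|\}-z.$$

Given a real prediction $z$, clip it to $[-1,1]$ and output a random sign with that mean. The probability of a mistake is then at most $\ell(qz)/2$.

The next lemma, proved in Appendix B, says that a polynomial of bounded degree nearly attains the oracle's error under this loss. The approximation is multiplicative, and the degree depends neither on the size of the crowd nor on how small $e^*$ is.

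**Lemma 5.1.** *For all $\epsilon,\delta\in(0,1/2)$ there is a univariate polynomial $\phi$ such that, for every honest crowd with all $\psi_i\in[\delta,1-\delta]$ and both values of $q$,*

$$\mathbb E\,\ell\Big(q\,\phi\Big(\sum_{i\in H}w_iu_i\Big)\Big)\le2(1+\epsilon)e^*.$$

**Theorem 5.2.** *For all $\epsilon,\delta\in(0,1/2)$ there are constants $C,d$ and an algorithm running in time $(nT)^{O(d)}$ with the following property. If all honest $\psi_i$ lie in $[\delta,1-\delta]$, then against any number of eavesdropping manipulators its expected number of mistakes is at most*

$$(1+\epsilon)\,e^*T+C\,h^d\,\frac{\sqrt{T\log(nT)}}{p_1\gamma}.$$

*Proof.* We may assume that $g\ge1/T$, since otherwise the bound is trivial. Let $d$ be the degree of $\phi$. As a polynomial in $u_2,\dots,u_n$, the function $\phi(\sum_Hw_iu_i)$ has coefficients of total absolute value at most $\Lambda=C_0h^d$, for an integer $C_0=C_0(\epsilon,\delta)$.

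We use a standard guarantee [6]. For convex losses on the $\ell_1$ ball of radius $\Lambda$ in $\mathbb R^N$, with subgradients bounded by $B$ in each coordinate, the exponentiated gradient algorithm has regret $O(\Lambda B\sqrt{T\log(2N)})$.

Suppose first that we know $h$, and also the number $g'$ obtained by rounding $g$ up to a multiple of $1/(\Lambda T^2)$. Run that algorithm on the coefficients of polynomials of degree at most $d$, so that $N\le n^d$. Charge a polynomial that takes the value $z$ on item $t$ the convex loss

$$\max\{1,|z|\}-u_{t1}z/g'.$$

We may take $B=2/g$. Averaged over $u_{t1}$, this loss differs from $\ell(q_tz)$ by at most $\Lambda|1-g/g'|\le1/T$. By Lemma 5.1, the algorithm's predictions $z_t$ satisfy

$$\sum_t\mathbb E\,\ell(q_tz_t)\le2(1+\epsilon)e^*T+2+O\big(\Lambda\sqrt{dT\log n}/g\big).$$

Clipping and randomizing gives at most half this many mistakes in expectation.

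There are only $(nT)^{O(d)}$ possible pairs $(h,g')$. Run one copy for each, and combine the copies by exponential weights. The gain of a copy is $u_{t1}$ times its clipped prediction. This has expectation $g(1-2\Pr[\text{mistake}])$, so combining adds $O(\sqrt{dT\log(nT)}/g)$ expected mistakes. □

**Seeing the moderator's rating.** If the moderator's rating leaks before the manipulators act, no amount of computation helps.

**Proposition 5.1.** *Let $p_1=1$, and suppose that $h$ manipulators see $u_{t1}$ before rating item $t$. For every algorithm there is an instance with $e^*=0$ on which its expected error rate is at least $\psi_1(1-\psi_1)=1/4-\gamma^2$.*

*Proof.* Let the qualities be independent and uniform, and let one group of $h$ agents report $q_t$. A second group reports $\tilde q_t$, which equals $u_{t1}$ with probability $\psi_1$ and $-u_{t1}$ otherwise. Given $u_{t1}$, the variables $q_t$ and $\tilde q_t$ are independent and identically distributed. So the observations have the same law whichever group is the honest one. The groups disagree with probability $2\psi_1(1-\psi_1)$, and whenever they do, the decision is wrong in one of the two instances. □

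## 6 Discussion

With sealed ratings and one moderator who is slightly better than chance, the number of manipulators has no effect on the error rate that can be guaranteed in the long run. It has only a logarithmic effect on how long reaching that rate takes.

Several questions remain. For large crowds of very weak raters, our upper and lower bounds differ by a factor of about $\sqrt{\min\{k,(\log T)/\bar\kappa\}}$. The running time of Algorithm Relay is polynomial but too large for direct use, and we have not evaluated it experimentally. Our guarantee bounds the total number of mistakes, and does not stop manipulators from influencing which items they fall on. Finally, many sites display ratings as they arrive, in an order that the adversary can influence. Theorem 5.2 covers this case. We do not know whether recording the order of arrival is enough to recover the bound of Theorem 3.1.

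## A Regret of a Cell

*Proof of Lemma 3.2.* For each option $o$ and each of the $J$ rates $\eta\in\{2^{-2},\dots,2^{-J-1}\}$, keep a wealth $W(o,\eta)$, initially $\omega/(|O|J)$. Propose

$$\pi(o)\ \propto\ \mathbf 1\{o=o_0\}+\sum_\eta\eta\,W(o,\eta).$$

After seeing the gains, let $\rho(o)=c(o)-\sum_{o'}\pi(o')c(o')$, and multiply $W(o,\eta)$ by $1+\eta\rho(o)$. Since $|\eta\rho(o)|\le1/2$, all wealths stay positive.

The identity $\sum_o\pi(o)\rho(o)=0$ says that $\rho(o_0)+\sum_{o,\eta}\eta W(o,\eta)\rho(o)=0$. Hence at all times

$$R(o_0)+\sum_{o,\eta}W(o,\eta)=\omega.$$

This gives $R(o_0)\le\omega$. Since $R(o_0)\ge-2T$, it also gives $W(o,\eta)\le3T$. So no wealth grows by more than a factor $e^L$.

For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$, and the sum of $\rho(o)^2$ over all uses is at most $4Q$. Therefore, for every rate,

$$R(o)\le L/\eta+4\eta Q.$$

If $Q\le4L$, the rate $\eta=1/4$ gives $R(o)\le8L$. Otherwise $\eta^*=\sqrt{L/(4Q)}$ lies between $1/(2T)$ and $1/4$, so some rate lies in $[\eta^*/2,\eta^*]$. That rate gives $R(o)\le6\sqrt{LQ}$. □

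## B The Approximating Polynomial

We first show that a sum of randomly signed bounded weights is about as likely to lie near zero as near any other point.

**Lemma B.1.** *Let $S=\sum_iw_iz_i$, where the $z_i$ are independent fair signs, $|w_i|\le\bar w$ and $\bar w\ge1$. Then $\mathbb E\,e^{-|S|/2}\le3e^{2\bar w}\,\mathbb E\,e^{-|S|}$.*

*Proof.* Fix $x>0$ and a sign vector with $S\in[x,x+2\bar w]$. Flip all signs up to and including the first index at which the partial sum reaches $x/2$. That partial sum lies in $[x/2,x/2+\bar w]$, so the new total lies in $[-2\bar w,2\bar w]$. The map is injective, because the index can be recovered as the first one at which the new partial sum is at most $-x/2$. Hence

$$\Pr[x\le S\le x+2\bar w]\le\Pr[|S|\le2\bar w].$$

Summing over $x=2\bar w,4\bar w,\dots$ and using symmetry,

$$\mathbb E\,e^{-|S|/2}\le\Big(1+2\sum_{j\ge1}e^{-j\bar w}\Big)\Pr[|S|\le2\bar w]\le3\Pr[|S|\le2\bar w].$$

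Finally, $\Pr[|S|\le2\bar w]\le e^{2\bar w}\,\mathbb E\,e^{-|S|}$. □

*Proof of Lemma 5.1.* Let $\bar w=\max\{1,\frac12\ln\frac{1-\delta}\delta\}$ and $\zeta=\epsilon e^{-2\bar w}/6$. Choose $\tau\in(0,1]$ with $e^{2\tau}\le1+\epsilon/2$, and then $\xi\in(0,1/4]$ with $16\xi^2/\tau\le\zeta$.

We use Bernstein's weighted approximation theorem (see [19]): for every continuous, compactly supported $f$ and every $\xi>0$, there is a polynomial $A$ with $|f(r)-A(r)|\le\xi e^{|r|/4}$ for all real $r$.

Apply it to an even $f$ that equals $1$ on $[-\tau/2,\tau/2]$ and vanishes outside $[-\tau,\tau]$. Replacing $A$ by its even part, we may assume that $A$ is even. Define

$$\phi(r)=\int_0^rA^2\Big/\int_0^\tau A^2.$$

This polynomial is odd and nondecreasing, with $\phi(\tau)=1$. Since $A\ge1/2$ on $[0,\tau/2]$, the denominator is at least $\tau/8$. For $r\ge\tau$ we have $\int_\tau^rA^2\le2\xi^2e^{r/2}$. Therefore

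$$1\le\phi(r)\le1+\zeta e^{r/2}\qquad\text{for }r\ge\tau.$$

Condition on the set $I$ of honest agents who rate the item. Let $z_i=qu_i$ and $S=\sum_{i\in I}w_iz_i$. Since $\phi$ is odd, the loss is $\ell(\phi(S))$. Relative to fair signs, $z$ has density $Ze^S$, where $Z=\prod_{i\in I}2\sqrt{\psi_i(1-\psi_i)}$.

Write $\mathbb E_0$ for expectation under fair signs, and let $r=|S|$. The oracle's conditional error is $e^*_I=\frac Z2\,\mathbb E_0e^{-r}$. Pairing $z$ with $-z$, the conditional expected loss is

$$Z\,\mathbb E_0\Big[\tfrac12e^r\ell(\phi(r))+\tfrac12e^{-r}\ell(-\phi(r))\Big].$$

For $r\ge\tau$, the bracket equals $e^{-r}\phi(r)$, which is at most $e^{-r}+\zeta e^{-r/2}$. For $r<\tau$, it equals $\cosh r-\phi(r)\sinh r$, which is at most $e^{2\tau}e^{-r}$. By Lemma B.1, the conditional expected loss is at most

$$Z\big(e^{2\tau}+3\zeta e^{2\bar w}\big)\,\mathbb E_0e^{-r}\le2(1+\epsilon)e^*_I.$$

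Averaging over $I$ completes the proof. □
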